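\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{appendLemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Computational Price of a Sharp Oracle Inequality\\ in Sparse Low-Rank Function Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of $k$ regression functions at $n$ shared design points, under Gaussian noise of known variance, from an arbitrary normalized dictionary of polynomial size. The benchmark is the best coefficient matrix of rank at most $r$ whose columns have bounded $\ell_1$-norm in mean square. An oracle inequality bounds the risk by $1+\epsilon$ times the error of this benchmark, plus a remainder. For the usual convex penalties the factor $1+\epsilon$ is known to be removable. Assuming the bipartite planted clique conjecture, we show that removing it can cost the best polynomial-time estimator a power of $n$. Under this conjecture we determine the optimal polynomial-time remainder up to a factor $n^{o(1)}$, whenever $k$ and $r$ are powers of $n$ and $\epsilon$ is zero, constant, or a negative power of $n$. For $r=1$ and $k=\sqrt n$, the statistically optimal remainder is $n^{-3/4}$ for every $\epsilon\in[0,1]$. Polynomial time attains it for every fixed $\epsilon>0$, but attains only $n^{-7/10}$ for $\epsilon=0$. Sparse trace norm regularization cannot improve on $n^{-1/2}$ in this example, however it is tuned. All upper bounds are unconditional and need no restricted eigenvalue condition.
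\end{abstract}

\section{Introduction}

We consider the problem of fitting several regression functions at once by linear combinations of given basis functions. In the nonparametric setting the functions need not lie in the span of the dictionary. An estimator is therefore judged by an oracle inequality,
\begin{equation*}
\mbox{risk}\ \le\ (1+\epsilon)\times\mbox{error of the best structured coefficient matrix}\ +\ \mbox{remainder}.
\end{equation*}
The inequality is called sharp if $\epsilon=0$; only then does the remainder bound the excess risk of a misspecified model. Chen and Ye~\cite{CY} proposed to compete with matrices that are both sparse and of low rank. They penalized a sum of the trace norm and the $\ell_1$-norm, and obtained an inequality with $\epsilon>0$ under an eigenvalue assumption on the dictionary. Their bound raises two questions: how much can an efficient estimator gain from the two structures together, and is the factor $1+\epsilon$ needed?

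On the first question, Oymak et al.~\cite{Oymak} showed that for signals with evenly spread entries and singular values, a sum of norms does no better in order than its best term. Near-optimal rates for low-rank matrices with few nonzero rows, or few nonzero rows and columns, appear in~\cite{BSW,MMS,YMB}. The efficient procedures there need conditions on the design. Computational barriers for related well-specified models have been derived from the planted clique problem~\cite{BR,BBH,MW}.

On the second question, experience with fixed design suggests that the factor is an artifact of the proofs. It appears in the analysis of the Lasso in~\cite{BRT}. It was removed for the Lasso and the trace norm in~\cite{KLT}, and for denoising with their sum in~\cite{RSV}. Sharp inequalities with optimal remainders are also available efficiently in convex and model selection aggregation~\cite{DRZ,Nem,Tsy}. Two known separations are related to ours. In random design, non-sharp inequalities can have smaller remainders for statistical reasons~\cite{LM}. In sparse principal component analysis, d'Orsi et al.~\cite{DKNS} showed that small whitening perturbations defeat spectral methods, and proved low-degree lower bounds for perturbation-resilient algorithms. The latter is the closest work to ours. It concerns finding a planted vector, whereas an estimator in our problem may also reduce its risk by fitting the perturbation. This freedom changes the optimal rate.

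In this paper, we answer both questions for Gaussian noise of known variance, with sparsity measured by an $\ell_1$ radius as in convex aggregation. The dictionary is normalized and of polynomial size, and is otherwise arbitrary. Fix the radius and the noise level, and let the number of functions $k$ and the rank $r$ grow as powers of the sample size $n$. Define
\begin{equation}\label{eq:rates}
\psi_*=\min\Big\{\frac1{\sqrt n},\ \frac rn+\sqrt{\frac r{nk}}\Big\},\qquad
\psi(\eta)=\min\Big\{\frac1{\sqrt n},\ \frac rn+\frac r{\sqrt{nk}}\big(1+\eta^{1/4}\big)\Big\},
\end{equation}
and, with $1/0=\infty$,
\begin{equation}\label{eq:eta}
\eta_1=\min\Big\{\frac k{r^2},\ \frac1{r\epsilon}\Big\},\qquad
\eta_2=\min\Big\{\frac k{r^2},\ \frac1{r\epsilon},\ \Big(\frac n{r^2k}\Big)^{2/5}\Big\}.
\end{equation}
Our main result (Theorem~\ref{thm:main}) identifies three optimal remainders up to $n^{o(1)}$. Without computational limits the remainder is $\psi_*$, regardless of $\epsilon$. In polynomial time it is $\psi(\eta_2)$. If the estimator must also return $\ell_1$-bounded coefficients, and $k\le\sqrt n$, it is $\psi(\eta_1)$. The last two lower bounds assume the bipartite planted clique conjecture~\cite{BB}. Thus at rank one there is no polynomial gap between statistics and computation for any fixed $\epsilon>0$. For $k=n^a$ with $0<a<1$, a gap opens like $\epsilon^{-1/4}$ as $\epsilon$ decreases, and it levels off at a power of $n$.

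The upper bounds come from a semidefinite program run on a principal subspace of the responses. Discarding the other directions is costly only if the regression functions have many comparable principal components. In that case we show that shrinkage gains enough to repay the cost. The matching lower bound hides a sparse low-rank signal among components that are strong enough to mask it but too weak to be worth fitting.

\medskip\noindent{\bf Notation} For a matrix, $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the Frobenius, operator and trace norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken entrywise. If $\Theta$ has columns $\theta_j$, then $\|\Theta\|_{1,2}^2=\sum_j\|\theta_j\|_1^2$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letter $C$ denotes absolute constants.

\section{Problem Formulation}

Let $f_1,\dots,f_k$ be unknown functions and $x_1,\dots,x_n$ fixed design points. We observe $\mathcal F=(f_j(x_i))\in\R^{n\times k}$ with independent $\mathcal N(0,\sigma^2)$ noise in each entry. A dictionary of $h$ basis functions gives a matrix $\mathcal G_X=(g_j(x_i))\in\R^{n\times h}$. We assume only that its columns have Euclidean norm at most $\sqrt n$. Put $N=nk$ and let $1\le r\le k$. A possibly randomized estimator $\widehat{\mathcal F}$ has \emph{leading constant} $1+\epsilon$ and \emph{remainder} $\psi$ if, for every such dictionary and every $\mathcal F$,
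\begin{equation}\label{eq:oracle}
\frac1N\E\|\widehat{\mathcal F}-\mathcal F\|_F^2\le(1+\epsilon)
\min_{\mathrm{rank}(\Theta)\le r,\ \|\Theta\|_{1,2}\le L\sqrt k}\ \frac1N\|\mathcal G_X\Theta-\mathcal F\|_F^2+\psi .
\end{equation}
The estimator is given $r$, $L$, $\sigma$ and $\epsilon$. We call it \emph{$\ell_1$-bounded} if it returns $\mathcal G_X\widehat\Theta$ together with coefficients satisfying $\|\widehat\Theta\|_{1,2}\le L\sqrt k$. A general estimator may return any fitted values at the design points. Our lower bounds remain true if the benchmark is restricted further to $\max_j\|\theta_j\|_1\le L$.

Dividing the data by $\sigma$ and the dictionary by $\sqrt n$ gives the \emph{standard form} $Y=F+W$. Here $W$ is standard Gaussian, the dictionary $G$ has columns of norm at most one, and the benchmark is
\begin{equation*}
\OPT=\min_{\Theta\in\mathcal C}\|G\Theta-F\|_F^2,\qquad
\mathcal C=\{\Theta:\ \mathrm{rank}(\Theta)\le r,\ \|\Theta\|_{1,2}\le\Lambda\},\qquad \Lambda=\frac{L\sqrt N}{\sigma}.
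\end{equation*}
Eq.~(\ref{eq:oracle}) becomes $\E\|\widehat F-F\|_F^2\le(1+\epsilon)\OPT+\Delta$ with $\Delta=N\psi/\sigma^2$. We work in this form from now on. We fix an optimal $\Theta^*\in\mathcal C$ and write $X^*=G\Theta^*$, $\lambda=\Lambda/\sqrt k$ and $\ell=\log(eh)$.

Our estimators use sample cloning~\cite{Nem}. Combine the data with three fresh noise matrices through a $4\times4$ Hadamard matrix whose first column consists of ones. This yields four independent observations of $\mathcal F$ with noise level $2\sigma$. For the upper bounds we may therefore double $\sigma$ and assume that we have independent observations $Y_i=F+W_i$, $i=1,\dots,4$, in standard form.

\section{Optimization Algorithms}\label{sec:alg}

In this section, we describe a convex program and two steps that are applied before and after it.

\subsection{Lifted Formulation}

Let $\mathcal R$ be the convex set of triples $(\Theta,M,Q)$ such that
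\begin{equation}\label{eq:feasible}
\begin{bmatrix}M&\Theta\\ \Theta^T&Q\end{bmatrix}\succeq0,\quad Q\preceq I,\quad \tr Q\le r,\quad \|M\|_1\le\Lambda^2,\quad\|\Theta\|_{1,2}\le\Lambda .
\end{equation}
The block matrix is the one in the semidefinite representation of the trace norm. The idea of placing an $\ell_1$-norm on its diagonal block comes from~\cite{BMP,dAGJL}. Every $\Theta\in\mathcal C$ has a \emph{lift} in $\mathcal R$, with $M=\Theta\Theta^T$ and $Q$ the projector onto the row space of $\Theta$. Every point of $\mathcal R$ satisfies $M\succeq\Theta\Theta^T$, since $Q\preceq I$.

For an input matrix $Z$ we use the objective
\begin{equation}\label{eq:objective}
\Phi_Z(\Theta,M,Q)=\|Z-G\Theta\|_F^2+\tfrac12V,\qquad V=\tr\big(G(M-\Theta\Theta^T)G^T\big)\ge0 .
\end{equation}
This is the $Q$-aggregation criterion of~\cite{DRZ}, with $V$ in the role of the variance of a mixture. It equals $\frac12\|G\Theta\|_F^2$ plus an affine function, so it is convex. Throughout, ``minimize'' means finding a feasible point whose value is within $1$ of the minimum. Over $\mathcal R$ this takes polynomial time.

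\subsection{Projection and Shrinkage}

Fix an integer $1\le\rho\le k$.

\medskip\noindent{\bf Projection} Let $P$ be the projector onto the top $\rho$ eigenvectors of $Y_1^TY_1$. Minimize $\Phi_{Y_2P}$ over $\mathcal R$, and let $\widehat X_\rho=G\widehat\Theta$ be the resulting fit. This estimator is $\ell_1$-bounded. For $\rho=k$ it is a single convex program.

\medskip\noindent{\bf Shrinkage} Let $\widehat F_\rho$ be the orthogonal projection of $Y_4$, in the Frobenius inner product, onto the span of the three matrices $\widehat X_\rho$, $\widehat X_\rho P$ and $Y_3P$.

\medskip
We use two more estimators. The fit $\widehat X_{\rm ls}$ minimizes $\|Y_2-G\Theta\|_F^2$ subject to $\|\Theta\|_{1,2}\le\Lambda$. The fit $\widehat X_{\rm hull}$ minimizes $\Phi_{Y_2}$ over the convex hull of the lifts of $\mathcal C$. We make no claim of efficiency for $\widehat X_{\rm hull}$.

\section{Theoretical Analysis}

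In this section, we bound the risks of these estimators and then prove matching lower bounds.

\subsection{Basic Properties of the Solution}

The first lemma holds for every input matrix.

\begin{lem}\label{lem:basic}
Let $Z=F+\Xi$, and let $(\widehat\Theta,M,Q)$ minimize $\Phi_Z$ over a convex subset of $\mathcal R$ that contains the lift of $\Theta^*$. With $D=G\widehat\Theta-X^*$ and $V$ as in Eq.~(\ref{eq:objective}),
\begin{equation*}
\|G\widehat\Theta-F\|_F^2-\OPT\le2\ip{\Xi}{D}-\tfrac14\big(\|D\|_F^2+V\big)+2 .
\end{equation*}
\end{lem}
\begin{proof}
Let $\widehat\Phi$ and $\Phi^*=\|Z-X^*\|_F^2$ be the objective values at the solution and at the lift of $\Theta^*$. The value at their midpoint is $\frac12\widehat\Phi+\frac12\Phi^*-\frac18\|D\|_F^2$, and it is at least $\widehat\Phi-1$. Hence $\widehat\Phi\le\Phi^*-\frac14\|D\|_F^2+2$. Substitute $Z=F+\Xi$, expand the squares, and use $V\ge0$.
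\end{proof}

The next lemma shows that the discarded part $F(I-P)$ matters only through its operator norm. Its Frobenius norm may be much larger.

\begin{lem}\label{lem:sdp}
Let $\mu=\|F(I-P)\|_2^2$. There is a random variable $R_0\ge0$ with $\E R_0\le C(r\rho+\Lambda\sqrt{r\ell}\,\rho^{1/4})$ such that
\begin{equation*}
\|\widehat X_\rho-F\|_F^2\le\OPT+8r\mu+R_0 .
\end{equation*}
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:basic} with $\Xi=W_2P-F(I-P)$. Let $\Pi$ be the projector onto the column space of $X^*$, and put $G_0=(I-\Pi)G$. Then $D=\Pi D+G_0\widehat\Theta$ is an orthogonal decomposition. Since $M\succeq\widehat\Theta\widehat\Theta^T$, we also have $V\ge T-\|G_0\widehat\Theta\|_F^2$ with $T=\tr(G_0MG_0^T)$. Therefore $\|D\|_F^2+V\ge\|\Pi D\|_F^2+T$. Maximizing over $\Pi D$ gives
\begin{equation}\label{eq:split}
\|\widehat X_\rho-F\|_F^2-\OPT\le4\|\Pi\Xi\|_F^2+2\ip{G_0^T\Xi}{\widehat\Theta}-\tfrac14T+2 .
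\end{equation}
As $\Pi$ has rank at most $r$, we have $\|\Pi\Xi\|_F^2\le\|\Pi W_2P\|_F^2+r\mu$.

For $t>0$, multiply the block matrix in Eq.~(\ref{eq:feasible}) by $[\Xi^TG_0,\,-tI]$ on the left and by its transpose on the right. The trace of the product is nonnegative, so
\begin{equation}\label{eq:psd}
2\ip{G_0^T\Xi}{\widehat\Theta}\le rt+t^{-1}\ip{G_0^T\Xi\,\Xi^TG_0}{M}.
\end{equation}
Now $\Xi\,\Xi^T=W_2PW_2^T+F(I-P)F^T\preceq(W_2PW_2^T-\rho I)+(\rho+\mu)I$. Put $\zeta=\|G_0^T(W_2PW_2^T-\rho I)G_0\|_\infty$. The last inner product in Eq.~(\ref{eq:psd}) is then at most $\zeta\Lambda^2+(\rho+\mu)T$. With $t=4(\rho+\mu)+\Lambda\sqrt{\zeta/r}$, the total coefficient of $T$ in Eq.~(\ref{eq:split}) is nonpositive. We obtain the claimed inequality with
\begin{equation*}
R_0=4\|\Pi W_2P\|_F^2+4r\rho+2\Lambda\sqrt{r\zeta}+2 .
\end{equation*}
The matrices $\Pi$ and $G_0$ are deterministic, and $P$ is independent of $W_2$. Hence $\E\|\Pi W_2P\|_F^2\le r\rho$. Fact (G2) of the supplemental material gives $\E\zeta\le C(\sqrt{\rho\ell}+\ell)$, which completes the proof.
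\end{proof}

\subsection{Main Assumption}

The following assumption is used only in the computational lower bounds. It is the bipartite planted clique conjecture of Brennan and Bresler~\cite[Conjecture 2.3]{BB}, restricted to polynomially growing parameters. Evidence for it from low-degree and statistical query bounds is given in~\cite{BB}.

\begin{assumption}\label{assump}
Let $h,\rho,s,q$ be efficiently computable integer sequences, each of the form $n^{c+o(1)}$ for its own constant $c>0$, with $s=o(\sqrt h)$ and $q=o(\sqrt\rho)$. No randomized polynomial-time algorithm distinguishes, with error probability tending to zero, a uniformly random matrix in $\{0,1\}^{h\times\rho}$ from such a matrix in which a uniformly random $s\times q$ submatrix has been filled with ones.
\end{assumption}

As is customary in reductions to Gaussian models, algorithms may compute with real numbers and draw Gaussian variables; see~\cite{MW} on discretization.

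\subsection{Performance Bounds}

\begin{thm}\label{thm:upper}
Consider the standard form with any $G$, $F$, $\Lambda>0$ and $1\le r\le k$. Put $B_\rho=rk+r\sqrt{nk}+\Lambda\sqrt{r\ell}\,\rho^{1/4}$. Then:
\begin{enumerate}
\item[(i)] $\E\|\widehat X_k-F\|_F^2\le\OPT+C(rk+\Lambda\sqrt{r\ell}\,k^{1/4})$.
\item[(ii)] If $0<\epsilon\le1$ and $25r/\epsilon\le\rho\le k$, then $\E\|\widehat X_\rho-F\|_F^2\le(1+\epsilon)\OPT+CB_\rho$.
\item[(iii)] If $192r\le\rho\le k$, then $\E\|\widehat F_\rho-F\|_F^2\le\OPT+C(B_\rho+r^2n/\rho)$.
\item[(iv)] $\E\|\widehat X_{\rm hull}-F\|_F^2\le\OPT+C(rk+\Lambda\sqrt{r\ell})$.
\item[(v)] $\E\|\widehat X_{\rm ls}-F\|_F^2\le\OPT+C(1+\Lambda\sqrt{k\ell})$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (i) is Lemma~\ref{lem:sdp} with $P=I$, so that $\mu=0$.

For (ii) and (iii), let $m$ be the minimum of $\|Fv\|^2$ over unit vectors $v$ in the range of $P$. By Lemma~\ref{lem:pca} of the supplemental material, $\mu\le3m+4\xi$, where $\xi\ge0$ depends only on $W_1$ and $\E\xi\le C(k+\sqrt{nk})$. With $R=R_0+32r\xi$, Lemma~\ref{lem:sdp} gives
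\begin{equation}\label{eq:debt}
\|\widehat X_\rho-F\|_F^2\le\OPT+24rm+R,\qquad \E R\le CB_\rho .
\end{equation}
The kernel of $X^*$ meets the range of $P$ in dimension at least $\rho-r$. Hence
\begin{equation}\label{eq:head}
\OPT\ge\|(F-X^*)P\|_F^2\ge(\rho-r)m .
\end{equation}
Under the condition of (ii) this gives $24rm\le\epsilon\,\OPT$, and (ii) follows.

For (iii) we have to repay the term $24rm$. Since $W_4$ is independent of the span that defines $\widehat F_\rho$, the risk of $\widehat F_\rho$ is at most $3$ plus the expected squared distance from $F$ to that span. Condition on $Y_1$ and $Y_2$, and put $U=\|(F-\widehat X_\rho)P\|_F^2$. We exhibit a good element of the span in each of two cases.

Suppose that $U\ge\rho m/4$. In the manner of James and Stein~\cite{JS}, take $\widehat X_\rho+w(Y_3-\widehat X_\rho)P$ with $w=U/(U+n\rho)$. On the range of $P$ its squared error has mean $(1-w)^2U+w^2n\rho$ over $W_3$. It therefore improves on $\widehat X_\rho$ by
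\begin{equation*}
\frac{U^2}{U+n\rho}\ge\min\Big\{\frac{\rho m}8,\ \frac{\rho m^2}{32n}\Big\}\ge24rm-\frac{4608\,r^2n}{\rho}.
\end{equation*}
The last step uses $\rho\ge192r$ for the first term of the minimum, and the arithmetic--geometric mean inequality for the second. By Eq.~(\ref{eq:debt}), this element has mean squared error at most $\OPT+R+4608\,r^2n/\rho$.

Suppose that $U<\rho m/4$. Take $\widehat X_\rho P$, whose squared error is $U+\|F(I-P)\|_F^2$. Eq.~(\ref{eq:head}) and the Eckart--Young theorem, applied to $F(I-P)$, give
\begin{equation*}
\OPT\ge(\rho-r)m+\|F(I-P)\|_F^2-r\mu .
\end{equation*}
So the squared error exceeds $\OPT$ by at most $\rho m/4-(\rho-r)m+r(3m+4\xi)\le4r\xi\le R$. Taking expectations proves (iii).

For (iv), the solution is the average of the lifts under some distribution $\pi$ on $\mathcal C$. Then $\|D\|_F^2+V$ is the $\pi$-average of $\|G(\Theta-\Theta^*)\|_F^2$. By Lemma~\ref{lem:basic}, the excess error is at most
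\begin{equation*}
2+\max_{\Theta\in\mathcal C}\Big\{2\ip{W_2}{G(\Theta-\Theta^*)}-\tfrac14\|G(\Theta-\Theta^*)\|_F^2\Big\},
\end{equation*}
and Lemma~\ref{lem:offset} of the supplemental material applies.

For (v), the excess error is at most $1+2\ip{G^TW_2}{\widehat\Theta-\Theta^*}\le1+4\Lambda(\sum_j\|G^TW_2e_j\|_\infty^2)^{1/2}$. Each term of the sum has mean at most $C\ell$.
\end{proof}

\subsection{Optimality of the Bounds}

We say that $\psi$ is the \emph{optimal remainder} for a class of estimators if two conditions hold. Some estimator in the class satisfies Eq.~(\ref{eq:oracle}) with remainder $O(\psi\sqrt{\log n})$. For each $\delta>0$, no estimator in the class satisfies it with remainder $n^{-\delta}\psi$ for all large $n$.

\begin{thm}\label{thm:main}
Fix $L,\sigma>0$ and rational numbers $0\le b\le a$. Let $k=\lceil n^a\rceil$ and $r=\lceil n^b\rceil$, and allow all dictionaries of size at most $n^{c_0}$, for a fixed $c_0\ge2$. Let $\epsilon=\epsilon_0n^{-d}$ with rational $\epsilon_0\in[0,1]$ and $d\ge0$. With the quantities of Eqs.~(\ref{eq:rates}) and~(\ref{eq:eta}), the optimal remainder for leading constant $1+\epsilon$ is:
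\begin{enumerate}
\item[(a)] $\psi_*$ for the class of all estimators;
\item[(b)] $\psi(\eta_2)$ for polynomial-time estimators, under Assumption~\ref{assump};
\item[(c)] $\psi(\eta_1)$ for polynomial-time $\ell_1$-bounded estimators, under Assumption~\ref{assump}, provided that $a\le1/2$.
\end{enumerate}
The upper bounds need neither Assumption~\ref{assump} nor the restriction $a\le1/2$.
\end{thm}
\begin{proof}
{\bf Upper bounds} Here $\Lambda\asymp\sqrt{nk}$. Theorem~\ref{thm:upper}(v) gives the term $n^{-1/2}$ in all three rates, and part (iv) then gives (a). For $\eta\in\{\eta_1,\eta_2\}$ take
\begin{equation*}
\rho=\min\big\{k,\ \lceil192r^2\max(1,\eta)\rceil\big\},
\end{equation*}
so that $\Lambda\sqrt r\rho^{1/4}=O(r\sqrt{nk}(1+\eta^{1/4}))$. If $\rho=k$, use part (i). Otherwise $\eta\ne k/r^2$. If $\eta=1/(r\epsilon)$, use part (ii). In the remaining case $\eta=\eta_2=(n/(r^2k))^{2/5}$, and we use part (iii) together with $r^2n/\rho\le n/\eta=r\sqrt{nk}\,\eta^{1/4}$.

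\medskip\noindent{\bf Plan for the lower bounds} Lemma~\ref{lem:minimax} of the supplemental material proves the lower bound in (a). It also covers (b) and (c) when $a=0$, and (b) when $a\ge1$, because the stated rates are then $O(\psi_*)$. So let $0<a<1$. Write $\eta=\eta_2$ in case (b) and $\eta=\eta_1$ in case (c); in either case $\eta\asymp n^c$ for some real $c$. Suppose that an estimator in the relevant class has, in standard form, the remainder
\begin{equation*}
\Delta\le n^{-3\delta}N\psi(\eta).
\end{equation*}
We may take $\delta>0$ to be rational and as small as we wish.

We use the planted blocks model of Section~E of the supplemental material. In that model one observes
\begin{equation*}
B=\gamma S+\Gamma\in\R^{h\times\rho},\qquad\gamma=1/\lceil\log n\rceil,
\end{equation*}
where $\Gamma$ is standard Gaussian and $S$ is a sum of $r$ random all-ones blocks of size $s\times q$. By Lemma~\ref{lem:regular}, $S$ is regular with probability $1-o(1)$; that lemma lists the bounds which regularity provides. Let $\mathcal I$ be the set of nonzero rows of $S$. We will compute from $B$ a matrix $\widehat S$ whose rows in $\mathcal I$ satisfy
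\begin{equation}\label{eq:goal}
\|\widehat S_{\mathcal I}-S_{\mathcal I}\|_F^2/(rsq)\to0\quad\mbox{in probability}.
\end{equation}
By Lemma~\ref{lem:hard}, this contradicts Assumption~\ref{assump}.

\medskip\noindent{\bf The case $c\le0$} No misspecification is needed here. Use $r'=\min\{r,\lfloor\sqrt k\rfloor\}$ blocks, with $h=n$, $\rho=k$, $s=\lfloor n^{1/2-\delta}\rfloor$ and $q=\lfloor n^{-\delta}\sqrt k\rfloor$. These parameters satisfy Eq.~(\ref{eq:standing}). Run the estimator on $G=I$ and $Y=B$. For regular $S$ the columns of $\gamma S$ have $\ell_1$-norm at most $s\le\lambda$, so $\OPT=0$. Moreover $\Delta=O(n^{-3\delta}r'\sqrt{nk})=O(n^{-\delta}r'sq)$. Thus $\widehat S=\widehat F/\gamma$ satisfies Eq.~(\ref{eq:goal}) with $r'$ in place of $r$.

\medskip\noindent{\bf The case $c>0$: parameters} Take $\delta<\min\{c,1\}/4$ and
\begin{equation*}
h=n^2,\qquad\rho=\lfloor n^{-\delta}r^2\eta\rfloor,\qquad q=\lfloor n^{-\delta}\sqrt\rho\rfloor,\qquad s=\big\lfloor n^{-\delta}\sqrt{nk/(rq)}\big\rfloor .
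\end{equation*}
Put $\mathcal E=rsq$. For large $n$,
\begin{equation}\label{eq:params}
\mathcal E\asymp n^{-7\delta/4}r\sqrt{nk}\,\eta^{1/4},\qquad
\Delta\le n^{-\delta}\mathcal E,\qquad rq\le\rho\le n^{-\delta}k,\qquad\epsilon\rho\le n^{-\delta}r .
\end{equation}
In case (b), $\eta^{5/4}\le\sqrt{n/k}/r$ gives $\mathcal E\le n^{1-\delta}/\eta$. In case (c), $r\eta^{1/4}\le\sqrt k$ and $a\le1/2$ give $\mathcal E\le n^{1-\delta}$. In particular Eq.~(\ref{eq:standing}) holds. Fix a regular $S$; all estimates below are uniform over such $S$. Set
\begin{equation*}
A=\frac{\gamma S}{3\sqrt n},\qquad\tau=\frac{sq}{9n}\le n^{-\delta},\qquad\nu=\sqrt{1+\tau},\qquad K=\frac{\tau I-A^TA}{1+\tau}.
\end{equation*}
By regularity, the nonnegative matrix $AA^T$ has row sums at most $\tau$. Hence $\|A\|_2^2\le\tau$ and $0\preceq K\preceq\frac{\tau}{1+\tau}I$.

\medskip\noindent{\bf Construction of the data} Draw a standard Gaussian $Y_0\in\R^{n\times\rho}$. With probability $1-o(1)$ it satisfies $\|Y_0\|_2\le3\sqrt n$, and otherwise we abort. With a fresh standard Gaussian $Z_0\in\R^{n\times h}$, compute
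\begin{equation*}
H=\frac{Y_0B^T}{3\sqrt n}+\Big(I-\frac{Y_0Y_0^T}{9n}\Big)^{1/2}Z_0 .
\end{equation*}
Given $Y_0$, the columns of $H$ are independent Gaussian vectors with covariance $I$, and $H$ has mean $Y_0A^T$. Up to total variation distance $o(1)$ we may therefore assume that
\begin{equation*}
H=Y_0A^T+Z_1,
\end{equation*}
with $Y_0$ and $Z_1$ independent and standard Gaussian. We take $G=H/(2\sqrt n)$ as the dictionary and $Y=\nu Y_0$ as the responses.

We now show that these data follow the regression model. Let $Z_2\in\R^{n\times\rho}$ be a further independent standard Gaussian matrix, used only in the analysis, and define
\begin{equation}\label{eq:F}
X^\circ=HA/\nu,\qquad F=X^\circ+YK+Z_2K^{1/2}.
\end{equation}
Since $I-K=(I+A^TA)/\nu^2$, we have
\begin{equation*}
W:=Y-F=(Y_0-Z_1A)/\nu-Z_2K^{1/2}.
\end{equation*}
The rows of $(W,H,Y)$ are independent centered Gaussian vectors. A row of $W$ has covariance $(I+A^TA)/\nu^2+K=I$. Its covariance with the corresponding row of $H$ is $(A^T-A^T)/\nu=0$. Its covariance with the row of $Y$ is $I$, so its covariance with the row of $F$ is $0$. Thus $W$ is standard Gaussian and independent of $(G,F)$. From the bound on $K$,
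\begin{equation}\label{eq:decoy}
\E\|F-X^\circ\|_F^2=n\tr(\nu^2K^2+K)\le n\rho\tau,\qquad\E\|YK\|_F^2\le n\rho\tau^2 .
\end{equation}
The first quantity is the misspecification. The second, smaller by a factor $\tau$, bounds the part of it that is visible in the data.

\medskip\noindent{\bf Applying the oracle inequality} Let $J\in\R^{\rho\times k}$ be the matrix of Lemma~\ref{lem:regular}, which satisfies $JJ^T=I$. With a fresh standard Gaussian $Z_3\in\R^{n\times k}$, the matrix $YJ+Z_3(I-J^TJ)$ equals $FJ$ plus standard Gaussian noise independent of $(G,F)$. Let $\mathcal A$ be the event that all columns of $G$ have norm at most one. The entries of $H$ have variance at most $1+\tau$, so $\mathcal A$ has probability $1-o(1)$. On $\mathcal A$, run the estimator on these $k$ responses and call its output $\widehat F$. Write $\E_{\mathcal A}$ for the expectation restricted to $\mathcal A$.

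We have $X^\circ J=G\Theta^\circ$ with $\Theta^\circ=2\gamma SJ/(3\nu)$. This matrix has rank at most $r$. By regularity its columns have $\ell_1$-norm at most $2s\sqrt{rq/k}\le2n^{1/2-\delta}\le\lambda$, so $\Theta^\circ\in\mathcal C$. Apply the oracle inequality conditionally on $(G,F)$ and average:
\begin{equation*}
\E_{\mathcal A}\|\widehat F-FJ\|_F^2\le(1+\epsilon)\E_{\mathcal A}\|F-X^\circ\|_F^2+\Delta .
\end{equation*}
Put $D=\widehat F-X^\circ J$ and expand the left side using Eq.~(\ref{eq:F}). The cross term containing $Z_2$ has mean zero, because $Z_2$ is independent of $D$ and $\mathcal A$. By Eqs.~(\ref{eq:params}) and~(\ref{eq:decoy}),
\begin{equation}\label{eq:key}
\E_{\mathcal A}\|D\|_F^2\le2\E_{\mathcal A}\ip D{YKJ}+\epsilon n\rho\tau+\Delta\le2\E_{\mathcal A}\ip D{YKJ}+2n^{-\delta}\mathcal E .
\end{equation}

In case (b) we use $2\ip D{YKJ}\le\frac12\|D\|_F^2+2\|YK\|_F^2$. Since $\mathcal E\le n/\eta$,
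\begin{equation*}
\E\|YK\|_F^2\le n\rho\tau^2\le\mathcal E\cdot\frac{\rho}{r^2}\cdot\frac{\mathcal E}n\le n^{-\delta}\mathcal E .
\end{equation*}

In case (c), $D=G(\widehat\Theta-\Theta^\circ)$ with $\|\widehat\Theta-\Theta^\circ\|_1\le2k\lambda$, so $\ip D{YKJ}\le2k\lambda\|G^TYKJ\|_\infty$. The matrix $G^TYKJ=\frac{\nu}{2\sqrt n}H^TY_0KJ$ has mean
\begin{equation*}
\frac{\nu\sqrt n}2AKJ=\frac1{6\nu}(\tau I-AA^T)\,\gamma SJ .
\end{equation*}
By regularity and the bound on the row sums of $AA^T$, the entries of this mean are at most $\tau\sqrt{rq/k}\le\tau\sqrt{\rho/k}$ in absolute value. Each entry of $H^TY_0KJ$ is a sum of $n$ independent products of two Gaussian variables, with standard deviations at most $\nu$ and $\tau\sqrt{8\rho/k}$. By (G2), $\E\|G^TYKJ\|_\infty=O(\tau\sqrt{\rho/k}\,\log n)$. Hence
\begin{equation*}
\E_{\mathcal A}\ip D{YKJ}=O\big(sq\sqrt{\rho k/n}\,\log n\big)=O(n^{-\delta/2}\mathcal E\log n),
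\end{equation*}
where we used $\rho\le n^{-\delta}k$ and $k^2=O(n)$.

In both cases Eq.~(\ref{eq:key}) now gives $\E_{\mathcal A}\|D\|_F^2=O(n^{-\delta/3}\mathcal E)$.

\medskip\noindent{\bf Recovering the blocks} Set $\widehat S=\frac{3\nu}{\gamma\sqrt n}H^T\widehat FJ^T$. Let $H_{\mathcal I}$ consist of the columns of $H$ indexed by $\mathcal I$. Then
\begin{equation*}
\widehat S_{\mathcal I}-S_{\mathcal I}=\Big(\frac1nH_{\mathcal I}^TH_{\mathcal I}-I\Big)S_{\mathcal I}+\frac{3\nu}{\gamma\sqrt n}H_{\mathcal I}^TDJ^T .
\end{equation*}
The rows of $H_{\mathcal I}$ are independent, with covariance between $I$ and $(1+\tau)I$, and $|\mathcal I|\le rs\le n^{1-\delta}$. By (G1), $\|H_{\mathcal I}^TH_{\mathcal I}/n-I\|_2\le n^{-\delta/3}$ with probability $1-o(1)$. Also $\|S\|_F^2\le\|S\|_\infty\|S\|_1\le\mathcal E/\gamma$. Together with Markov's inequality for $\|D\|_F^2$, these bounds give Eq.~(\ref{eq:goal}). This completes the proof.
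\end{proof}

The dictionaries in the lower bounds are well behaved. They are either orthonormal or, up to scale, have independent Gaussian rows with covariance $(1+o(1))I$. The price of sharpness therefore does not come from strongly correlated basis functions.

\section{Comparison with Sparse Trace Norm Regularization}

In this section, we compare these rates with that of the estimator of~\cite{CY}. In standard form it is an exact minimizer $\widehat\Theta_{\alpha,\beta}$ of
\begin{equation*}
\tfrac12\|Y-G\Theta\|_F^2+\alpha\|\Theta\|_*+\beta\|\Theta\|_1 .
\end{equation*}
The next statement is a version, for our loss, of the phenomenon found in~\cite{Oymak}. It covers data-dependent tuning.

\begin{thm}\label{thm:stn}
Fix $L,\sigma>0$, and let $k\le n$ and $G=I$. There is a rank-one matrix $F\in\mathcal C$ such that, with probability tending to one,
\begin{equation*}
\inf_{\alpha,\beta\ge0}\frac1N\|\widehat\Theta_{\alpha,\beta}-F\|_F^2\ge c\min\{n^{-1/2},k^{-1}\},
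\end{equation*}
where $c>0$ depends only on $L/\sigma$.
\end{thm}
\begin{proof}
Let $s=\lfloor\min\{\lambda,n/k\}\rfloor$. Let $F$ equal one on its first $s$ rows and zero elsewhere, and let $\Pi$ project onto these rows. Put $f=\|F\|_F=\sqrt{sk}\le\sqrt n$ and $\delta=1/25$. Since $f\to\infty$, with probability tending to one we have $\ip WF\le\delta f^2$, $\|\Pi W\|_F\le2f$ and $\|W\|_F\ge\sqrt N/2$.

Suppose that $\widehat\Theta=\widehat\Theta_{\alpha,\beta}$ satisfies $\|\widehat\Theta-F\|_F\le\delta f$. By optimality, $Y-\widehat\Theta=\alpha U_1+\beta U_2$, where $U_1$ and $U_2$ are subgradients of the two norms at $\widehat\Theta$. We pair this identity with $\Pi\widehat\Theta$. On the right side,
\begin{equation*}
\ip{U_1}{\Pi\widehat\Theta}=\tr\big(\Pi(\widehat\Theta\widehat\Theta^T)^{1/2}\big)\ge\frac{\|\Pi\widehat\Theta\|_F^2}{\|\widehat\Theta\|_2}\ge\frac f2,\qquad
\ip{U_2}{\Pi\widehat\Theta}=\|\Pi\widehat\Theta\|_1\ge\ip F{\widehat\Theta}\ge\frac{f^2}2 .
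\end{equation*}
The left side is $\ip WF+\ip{\Pi W}{\widehat\Theta-F}+\ip{F-\widehat\Theta}{\Pi\widehat\Theta}\le5\delta f^2$. Hence $\alpha/f+\beta\le10\delta$, and
\begin{equation*}
(\tfrac12-\delta)\sqrt N\le\|Y-\widehat\Theta\|_F\le\alpha\sqrt k+\beta\sqrt N\le10\delta\sqrt N,
\end{equation*}
which is false. So the squared error exceeds $\delta^2sk$ for all $\alpha$ and $\beta$.
\end{proof}

Table~\ref{tab} evaluates Theorems~\ref{thm:main} and~\ref{thm:stn} for $r=1$ and $k=\lceil\sqrt n\rceil$. Between its two columns, the optimal polynomial-time remainder is $n^{-3/4}\min\{\epsilon^{-1/4},n^{1/20}\}$. The two middle rows show that the best efficient sharp estimator cannot be $\ell_1$-bounded.

\begin{table}[h]
\centering
\caption{Remainders for $r=1$ and $k=\lceil\sqrt n\rceil$, up to $n^{o(1)}$. The first row is a lower bound, and the other rows are optimal. Optimality of the two marked entries uses Assumption~\ref{assump}.}
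\label{tab}
\medskip
\begin{tabular}{l|cc}
\hline
Estimators & fixed $\epsilon>0$ & $\epsilon=0$\\
\hline
Sparse trace norm, any tuning & $n^{-1/2}$ & $n^{-1/2}$\\
Polynomial time, $\ell_1$-bounded & $n^{-3/4}$ & $n^{-5/8}\ (\dagger)$\\
Polynomial time & $n^{-3/4}$ & $n^{-7/10}\ (\dagger)$\\
Unrestricted & $n^{-3/4}$ & $n^{-3/4}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have studied oracle inequalities against low-rank, $\ell_1$-bounded combinations of an arbitrary normalized dictionary. Statistically, leading constant one is free up to a logarithmic factor. Under the bipartite planted clique conjecture it can be polynomially expensive for efficient estimators, and we have found the exponent of this cost for polynomial scalings of $k$, $r$ and $\epsilon$. The lower bounds are for the worst dictionary and a fixed ratio $L/\sigma$. It remains open to find the optimal sharp remainder of efficient $\ell_1$-bounded estimators for $\sqrt n\ll k\ll n$, and to find the corresponding tradeoff when sparsity is measured by the number of nonzero coefficients.

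\newpage
\begin{center}
\bf\Large Supplemental Material
\end{center}

\section*{A. Concentration Inequalities}

We use three standard facts. They follow from Gaussian concentration and Bernstein's inequality; see~\cite{Ver}.
\begin{enumerate}
\item[(G1)] If $\Gamma\in\R^{n\times d}$ is standard Gaussian, then $\Pr(\|\Gamma\|_2>\sqrt n+\sqrt d+t)\le e^{-t^2/2}$ and $\E\|\Gamma^T\Gamma-nI\|_2\le C(\sqrt{nd}+d)$.
\item[(G2)] Suppose that each of $m$ random variables is a sum of $d$ independent products of two centered, jointly Gaussian variables of variance at most one. Then their largest absolute deviation from the mean has expectation at most $C(\sqrt{d\log(em)}+\log(em))$.
\item[(G3)] If $\phi_1,\dots,\phi_m$ are $2$-Lipschitz functions of a standard Gaussian matrix, then $\E\max_i\phi_i^2\le2\max_i\E\phi_i^2+C\log(em)$.
\end{enumerate}

\section*{B. Bound on the Discarded Directions}

Keeping about $r/\epsilon$ principal directions to preserve rank-$r$ approximation costs is an idea from~\cite{FSS}. The next lemma controls the effect of noise on the choice of directions, without any eigenvalue gap.

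\begin{appendLemma}\label{lem:pca}
Let $P$ be as in Section~\ref{sec:alg}, let $\mu=\|F(I-P)\|_2^2$, and let $m$ be the minimum of $\|Fv\|^2$ over unit vectors in the range of $P$. Then $\mu\le3m+4\xi$, where $\xi\ge0$ is a function of $W_1$ with $\E\xi\le C(k+\sqrt{nk})$.
\end{appendLemma}
\begin{proof}
Let $\Pi_F$ project onto the column space of $F$, which has dimension at most $k$. Put $\xi=2\|\Pi_FW_1\|_2^2+\|W_1^TW_1-nI\|_2$. The bound on $\E\xi$ follows from (G1). For every unit vector $v$,
\begin{equation*}
\big|\,\|Y_1v\|^2-n-\|Fv\|^2\big|\le2\|Fv\|\,\|\Pi_FW_1\|_2+\|W_1^TW_1-nI\|_2\le\tfrac12\|Fv\|^2+\xi .
\end{equation*}
Let $u$ and $v$ be unit vectors in the kernel and the range of $P$. Then $\|Y_1u\|\le\|Y_1v\|$, so $\frac12\|Fu\|^2-\xi\le\frac32\|Fv\|^2+\xi$. Maximize over $u$ and minimize over $v$.
\end{proof}

\section*{C. Bound on the Offset Complexity}

The quantity below is an offset complexity in the sense of~\cite{LRS}.

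\begin{appendLemma}\label{lem:offset}
Let $W\in\R^{n\times k}$ be standard Gaussian. Then
\begin{equation*}
\E\max_{\mathrm{rank}(\Theta)\le2r,\ \|\Theta\|_{1,2}\le2\Lambda}\Big\{2\ip W{G\Theta}-\tfrac14\|G\Theta\|_F^2\Big\}\le C(rk+\Lambda\sqrt{r\ell}).
\end{equation*}
\end{appendLemma}
\begin{proof}
Define the nonnegative convex function
\begin{equation*}
\omega(Z)=\max_{\|\Theta\|_{1,2}\le2\Lambda}\Big\{2\ip Z{G\Theta}-\tfrac14\|G\Theta\|_F^2\Big\}.
\end{equation*}
The maximizing fit $X=G\Theta$ is unique, and $\nabla\omega(Z)=2X$. Optimality along the segment from $0$ to $X$ gives $2\ip ZX\ge\frac12\|X\|_F^2$, so $\omega(Z)\ge\frac14\|X\|_F^2$. It follows that $\sqrt\omega$ is $2$-Lipschitz.

Let $\mathcal B$ be the operator-norm unit ball of $\R^{k\times2r}$. It has a $\frac12$-net $\mathcal U\subset\mathcal B$ with at most $5^{2rk}$ elements, and $\mathcal B\subset2\,\mathrm{conv}(\mathcal U)$. If $\mathrm{rank}(\Theta)\le2r$, then $\Theta=\Theta UU^T$ for some $U\in\mathcal B$, so $\ip W{G\Theta}=\ip{WUU^T}{G\Theta}$. By the convexity of $\omega$, the maximum in the lemma is at most
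\begin{equation*}
\max_{U\in\mathcal B}\omega(WUU^T)\le\max_{U_1,U_2\in\mathcal U}\omega(4WU_1U_2^T).
\end{equation*}
Fix $K=U_1U_2^T$, so that $\|K\|_2\le1$ and $\|K\|_F^2\le2r$. The entries of $G^TWKe_j$ are centered Gaussian variables with variance at most $\|Ke_j\|^2$. Therefore
\begin{equation*}
\E\,\omega(4WK)\le16\Lambda\Big(\sum_j\E\|G^TWKe_j\|_\infty^2\Big)^{1/2}\le C\Lambda\sqrt{r\ell}.
\end{equation*}
Apply (G3) to the at most $5^{4rk}$ functions $W\mapsto\frac14\sqrt{\omega(4WK)}$.
\end{proof}

\section*{D. The Statistical Lower Bound}

\begin{appendLemma}\label{lem:minimax}
Fix $L,\sigma>0$ and let $G=I$. For large $n$, every estimator has $\E\|\widehat F-F\|_F^2\ge cN\psi_*$ for some $F$ of rank at most $r$ whose columns have $\ell_1$-norm at most $\lambda$. Here $c>0$ depends only on $L/\sigma$.
\end{appendLemma}
\begin{proof}
Let $F$ be a sum of $m$ orthonormal matrices with independent uniform signs. The Bayes risk is $m$ times that of estimating one sign in $\mathcal N(0,1)$ noise, which is a positive constant. We use two such families.

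First take the single entries in the top $\min\{r,\lfloor\lambda\rfloor\}$ rows. Then $m/N\asymp\min\{r/n,n^{-1/2}\}$, which is enough when $k\ge n$.

If $k<n$, also choose $r$ disjoint sets of $p=\lfloor k/r\rfloor$ columns, with indicator vectors $v_1,\dots,v_r$. Take the matrices $e_iv_t^T/\sqrt p$ for $t\le r$ and $i\le\min\{n,\lfloor\lambda\sqrt p\rfloor\}$. Then $m\asymp r\sqrt{np}$, so $m/N\asymp\sqrt{r/(nk)}$.

In both families every signed sum satisfies the two constraints. The larger of the two bounds proves the lemma.
\end{proof}

\section*{E. The Planted Blocks Model}

Let $h,\rho,s,q$ be polynomially growing sequences as in Assumption~\ref{assump}, and suppose that
\begin{equation}\label{eq:standing}
s=o(\sqrt h),\qquad q=o(\sqrt\rho),\qquad rs=o(h),\qquad rq\le\rho\le k .
\end{equation}
Let $u_1,\dots,u_r\in\{0,1\}^h$ and $v_1,\dots,v_r\in\{0,1\}^\rho$ be independent and uniform among the vectors with $s$ and $q$ ones, respectively. We identify them with their supports. Put $S=\sum_tu_tv_t^T$, $\kappa=\lceil\log n\rceil$ and $\gamma=1/\kappa$. The observation is $B=\gamma S+\Gamma$, with $\Gamma$ standard Gaussian.

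\begin{appendLemma}\label{lem:regular}
There is an explicit $J\in\R^{\rho\times k}$, with $JJ^T=I$ and columns of norm at most $\sqrt{8\rho/k}$, such that with probability $1-o(1)$ the matrix $S$ is \emph{regular} in the following sense.
\begin{enumerate}
\item[(i)] $\gamma S$ has entries at most $1$, row sums at most $q$, and column sums at most $s$.
\item[(ii)] $\|\gamma SJ\|_\infty\le2\sqrt{rq/k}$, and the columns of $\gamma SJ$ have $\ell_1$-norm at most $2s\sqrt{rq/k}$.
\end{enumerate}
\end{appendLemma}
\begin{proof}
Let $p=rq$, and split $\{1,\dots,k\}$ into its residue classes modulo $p$. Each class has some size $m\ge k/(2p)$. On each class place the orthogonal Hartley matrix of order $m$, whose entries are $(\cos(2\pi ij/m)+\sin(2\pi ij/m))/\sqrt m$. Let $J$ consist of the first $\rho$ rows of the resulting $k\times k$ orthogonal matrix. Its entries are at most $2\sqrt{p/k}$ in absolute value. Each column is supported on one residue class of $\{1,\dots,\rho\}$, which has at most $2\rho/p$ elements. This gives the bound on the column norms.

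For each row index, count the sets $u_t$ that contain it. For each residue class, count the pairs $(t,j)$ with $j\in v_t$ and $j$ in that class. Each count has mean at most $2$. It is a sum of indicators, any collection of which equal one together with probability at most the product of their means. So it reaches $\kappa$ with probability at most $2^\kappa/\kappa!$, which is smaller than every power of $1/n$. With probability $1-o(1)$ all counts are therefore at most $\kappa$. This gives (i). It also shows that the columns of $\gamma S$ in one residue class add up to a vector with entries at most $1$ and $\ell_1$-norm at most $s$. Multiplying by the bound on the entries of $J$ gives (ii).
\end{proof}

\begin{appendLemma}\label{lem:hard}
Under Assumption~\ref{assump} and Eq.~(\ref{eq:standing}), no randomized polynomial-time algorithm computes from $B$ a matrix $\widehat S$ that satisfies Eq.~(\ref{eq:goal}).
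\end{appendLemma}
\begin{proof}
We turn such an algorithm into a test for the problem in Assumption~\ref{assump}.

We first make the input Gaussian, as in~\cite{BBH,MW}. Let $\varphi$ be the standard normal density, and let $g(z)=\min\{\varphi(z-\sqrt2\gamma),2\varphi(z)\}$. Independently replace each one by a draw from the density proportional to $g$, and each zero by a draw from the density proportional to $2\varphi-g$. Both can be sampled by rejection from $\varphi$. We have $g(z)=\varphi(z-\sqrt2\gamma)$ unless $z>(\log2)/(\sqrt2\gamma)$, so $1-\int g$ is smaller than every power of $1/n$. Up to total variation distance $o(1)$, the resulting matrix $B_0$ is standard Gaussian under the null hypothesis. Under the alternative it is $\sqrt2\gamma u_1v_1^T$ plus a standard Gaussian matrix.

With a fresh standard Gaussian $\Gamma_0$, form $B_\pm=(B_0\pm\Gamma_0)/\sqrt2$. These two matrices have independent standard Gaussian noise, and their common mean is $0$ or $\gamma u_1v_1^T$. Sample the other $r-1$ blocks, add $\gamma$ times their sum to $B_+$, and run the algorithm, stopping it at its polynomial time bound. Let $w_i$ be the $i$-th row of $\widehat S$ scaled to unit length, or zero if that row vanishes. Declare that a submatrix was planted if
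\begin{equation*}
\max_i\ip{w_i}{(B_-)_i}\ge\gamma\sqrt q/4 .
\end{equation*}
The noise in $B_-$ is independent of $\widehat S$. With probability $1-o(1)$ it changes each inner product by at most $2\sqrt{\log h}=o(\gamma\sqrt q)$. So the test errs with probability $o(1)$ under the null hypothesis.

Under the alternative, call a pair $(t,i)$ with $i\in u_t$ \emph{good} if $i$ lies in no other set $u_{t'}$ and $\|\widehat S_i-v_t\|^2\le q/4$. The expected fraction of the $rs$ pairs that fail the first condition is at most $rs/h=o(1)$. The pairs that pass it have distinct rows, with $S_i=v_t$. By Eq.~(\ref{eq:goal}), the fraction that then fail the second condition tends to zero in probability, and hence in mean. The $r$ blocks are exchangeable given the input of the algorithm. So with probability $1-o(1)$ there is a good pair $(1,i)$. For this row $\ip{w_i}{v_1}\ge\sqrt q/2$, and the test statistic is at least $(\frac12-o(1))\gamma\sqrt q$. Both error probabilities tend to zero, which contradicts Assumption~\ref{assump}.
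\end{proof}

\end{document}
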